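\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\risk}{\operatorname{Risk}}
\newcommand{\qa}{q_{\mathrm{alg}}}
\newcommand{\qo}{q_{\mathrm{opt}}}
\title{Exact minimax risk and a sharp matrix--vector threshold\\ for Gaussian unlabeled sensing with large blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In $r$-local unlabeled sensing, or linked linear regression, the responses are shuffled inside each of $s$ blocks of size $r$. We study Gaussian measurements of a $d\times m$ signal with orthonormal columns. The number of views $m$ and the known noise level are fixed, $s/d\to\alpha$, and $r\to\infty$. With noise, we determine the limiting minimax risk for all but countably many $\alpha$. It is given by the global maximizer of an explicit function of one variable. A linear-time estimator comes arbitrarily close to the risk given by the first stationary point of this function. No algorithm that uses $o(d/\log (rs))$ products with the measurement matrix gets past its first local maximum. Without noise, and for $r$ at most polynomial in $d$, this yields a sharp threshold, at $s\approx0.1846\,d$ for one view. Above it, alternating minimization with a new initialization recovers the permutation from $O(\log d)$ products. Below it, $\Omega(d/\log d)$ products are necessary.
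\end{abstract}

\section{Introduction}
Unlabeled sensing is the problem of estimating $X^*\in\R^{d\times m}$ from $B\in\R^{n\times d}$ and
\begin{equation}\label{model}
Y=P^*BX^*+W,
\end{equation}
where $P^*$ is an unknown permutation matrix and $W$ has i.i.d.\ $N(0,\sigma^2)$ entries. In the $r$-local model \cite{ojsp}, $P^*$ is block diagonal with $s$ known blocks of size $r$, so $n=rs$.

Abbasi, Aeron and Tasissa \cite{source} minimize $\|Y-PBX\|_F^2$ alternately over $P$ and $X$ (AltMin). They start from the \emph{collapsed} initialization, which sums the equations of each block and takes the least-norm solution of the $s$ resulting equations. For Gaussian $B$ and $\sigma=0$ they bound its squared relative error by about $1-s/d$. They leave open when the iteration reaches the true parameters.

Collapsing counts a block as a single measurement. We ask how much a block is really worth, and how many blocks an iterative method needs. We answer both questions under the following assumption, which is in force throughout.

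\begin{assumption}\label{ass}
$B$ has i.i.d.\ $N(0,1)$ entries, $X^{*\top}X^*=I$, and $B$, $W$, $(X^*,P^*)$ are independent. The numbers $m\ge1$ and $\sigma\ge0$ are fixed and known. As $d\to\infty$, $s/d\to\alpha\in(0,\infty)$ and $r\to\infty$, at any rate.
\end{assumption}

Let $\risk(\widehat X)=\sup_{X^*,P^*}m^{-1}\E\|\widehat X-X^*\|_F^2$ and $\rho=(1+\sigma^2)^{-1/2}$. All our results are read off from the function
\begin{equation}\label{Phi}
\Phi(q)=q+\log(1-q)-\frac{\alpha}{m}\sum_{k\ge1}\binom{m+k-1}{k}\log\big(1-\rho^{2k}q^k\big),\qquad 0\le q<1 .
\end{equation}
For $m=1$ the sum is the logarithm of Euler's product. We have $\Phi'(q)=\alpha J(q)-q/(1-q)$, where
\begin{equation}\label{J}
J(q)=\sum_{k\ge1}\binom{m+k-1}{m}\frac{\rho^{2k}q^{k-1}}{1-\rho^{2k}q^k}
=\sum_{j\ge1}\frac{\rho^{2j}q^{j-1}}{(1-\rho^{2j}q^j)^{m+1}} .
\end{equation}
Let $\qa$ be the smallest zero of $\Phi'$, with $\qa=1$ if there is none. The term $k=1$ corresponds to the collapsed system. If only that term is kept, then for $\sigma=0$ and $\alpha<1$ we get $1-\qa=1-\alpha$, the error in \cite{source}. The other terms measure what collapsing discards.

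\subsection{Contributions and outline}
Under Assumption \ref{ass} we prove the following.
\begin{enumerate}
\item For $\sigma>0$, the minimax risk tends to $1-\qo$ whenever $\Phi$ has a unique maximizer $\qo$ (Theorem \ref{thm:risk}). If $\sigma\to0$ afterwards, the risk jumps from $1$ to $0$ at $\alpha\sim m\sigma^{2m}\log(\sigma^{-2})/\zeta(m+1)$ (Corollary \ref{cor}).
\item For every $q<\qa$, an initialization that costs $O(nd)$ operations has limiting risk at most $1-q$ (Theorem \ref{thm:alg}).
\item If $\Phi'(q)<0$, every algorithm that accesses $B$ through $o(d/\log n)$ matrix--vector products has limiting risk at least $1-q$ (Theorem \ref{thm:lower}). No complexity conjecture is used.
\item For $\sigma=0$ and $n\le d^{O(1)}$, the number of products needed to recover $P^*$ drops from $\Omega(d/\log d)$ to $O(\log d)$ at an explicit ratio $\alpha_*(m)$, with $\alpha_*(1)\approx0.1846$ (Theorem \ref{thm:exact}).
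\end{enumerate}

\paragraph{Outline:} Section 2 reviews earlier work and the tools we cite. Section 3 gives the algorithms, Section 4 the analysis, and Section 5 numerical values. Section 6 concludes. The longer proofs are in the appendices.

\subsection{Notation}
From now on $Y$ is multiplied by $\rho$, so that its rows are standard Gaussian, and in proofs $X=X^*$. The sums of the rows of $B$ and of $Y$ in block $i$, divided by $\sqrt r$, are $\tilde b_i$ and $\tilde y_i$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\preceq$ for the semidefinite order, and $\MI$ for mutual information. If $V$ has orthonormal columns, $V^\perp=I-VV^\top$. A \emph{product} is an evaluation of $Bu$ or $B^\top v$. The \emph{uniform prior} makes $X^*$ Haar distributed and $P^*$ independently uniform among $r$-local permutations. Positive constants $c,C$ do not depend on $d$ or $r$, and ``whp'' means with probability tending to one.

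\section{Related Work}
\subsection{Theory and algorithms}
Without noise, $n\ge2d$ generic measurements determine the signal \cite{uhv}. Lattice reduction then gives a polynomial-time algorithm \cite{hss}, but it needs very precise data. Sharp noise thresholds for recovering an unrestricted permutation are in \cite{lwx}. For $s=m=1$ and very small $d$, Gong, Wu and Xu \cite{gwx} find the noise threshold for estimating the signal up to constants. Li \cite{li} proves low-degree hardness of detection for $s=1$ and $m\ll d$, with the same prior on $X^*$ as ours. These works do not give the limiting risk or the algorithmic threshold when $s\asymp d$.

Variational formulas for the risk are known in generalized linear models \cite{bkm} and in sequence models with a fixed number of rows per sample \cite{seq}. We use the cavity method in the Hamilton--Jacobi form of Mourrat \cite{mourrat}. The new points are estimates that are uniform in the block size, and the closed form \eqref{Phi}.

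Our initialization is a form of approximate message passing \cite{rangan}, analyzed by Gaussian conditioning \cite{bolt} and orthogonalization \cite{mw}. In generalized linear models, message passing is optimal among first-order methods with a fixed number of iterations \cite{cmw,mw}. Theorem \ref{thm:lower} allows nearly $d$ iterations, in the query model used in \cite{ser} for principal components. Optimality among polynomials of growing degree is studied in \cite{fjsw}.

\subsection{Inference on unlabeled data}
One block with known $X^*$ is a broken sample in the sense of DeGroot and Goel \cite{dg}. The second moment and the large-sample limit of its likelihood ratio go back to Bai and Hsing \cite{bh}; see also \cite{jwx}. Hermite statistics of a shuffled sample are used in \cite{gwx}. Lemma \ref{lem:block} is the version of these facts that we need. Chen, Gentile, Kaplan and Koren \cite{cgkk} show that, for worst-case rates of agnostic learning, $s$ blocks behave like $s$ labeled samples.

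\subsection{Applications of unlabeled sensing}
In record linkage, two files are often matched only up to the blocks defined by shared identifiers. Regression on such data is \eqref{model}. For uniform permutations within blocks and $s>d$, the Lahiri--Larsen estimator \cite{ll} is the collapsed estimator. Section 5 gives its loss of efficiency in our setting.

\subsection{Technical background}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $h_\beta$, $\beta\in\mathbb N^m$, be the orthonormal Hermite polynomials, so that $\partial_i h_\beta=\sqrt{\beta_i}\,h_{\beta-e_i}$. Let $\omega,y$ be jointly Gaussian standard vectors with $\E[y\mid\omega]=M^\top\omega$. Then $f\mapsto\E[f(y)\mid\omega]$ acts on the Hermite polynomials of degree $k$ as $M^{\otimes k}$ acts on symmetric tensors (Mehler's formula).
\item[(F2)] Let $G$ be independent standard Gaussian noise, let the signals have finite second moments, and let hats denote posterior means. Then $\frac{d}{dt}\MI(A;\sqrt tA+G)=\frac12\E\|A-\hat A\|_F^2$ \cite{gsv}. For $A_t=(1-t)A_0+tA_1$ we have $\frac d{dt}\MI(A_0,A_1;A_t+G)=\E\langle A_t-\hat A_t,A_1-A_0\rangle$ \cite{pv}.
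\item[(F3)] Suppose that a bounded random vector $A$ is observed as the drift of an independent Brownian motion on $[0,\epsilon]$. The log-likelihood ratio against zero drift is $\int_0^\epsilon\langle\hat A_t,d\bar W_t\rangle+\frac12\int_0^\epsilon\|\hat A_t\|^2dt$, where $\bar W$ is a Brownian motion \cite{kailath}.
\item[(F4)] A symmetric convex function of the eigenvalues of a symmetric matrix is a convex function of the matrix \cite{davis}.
\item[(F5)] A standard Gaussian $N\times d$ matrix has norm at most $\sqrt N+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. If $N\ge d$, its least singular value is at least $\sqrt N-\sqrt d-t$ with the same probability \cite{ds}.
\end{enumerate}

\section{Algorithm}
The block sums are the first of many statistics that do not depend on $P^*$. Fix a degree $K$ and a tolerance $\epsilon$. For $1\le|\beta|\le K$, let $f_\beta$ be a constant plus a smooth compactly supported function, with Gaussian mean zero and $\E\|\nabla f_\beta-\nabla h_\beta\|^2\le\epsilon^2$. For a block $\Omega\in\R^{r\times m}$ with rows $\omega_j$, put $S_\beta(\Omega)=r^{-1/2}\sum_jf_\beta(\omega_j)$. For $q\in[0,1)$ and $\tau=\rho\sqrt q$, define on each block
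\begin{equation}\label{score}
g_q(\Omega,Y)=\sum_{1\le|\beta|\le K}A_\beta\,\nabla S_\beta(\Omega),\qquad
A_\beta=\frac{\tau^{|\beta|-1}}{1-\tau^{2|\beta|}}\Big(S_\beta(Y)-\tau^{|\beta|}S_\beta(\Omega)\Big),
\end{equation}
with $0^0=1$. This matrix takes the place of the residual in a regression step.

\medskip\noindent\textbf{Algorithm 1 (initialization).}
The parameters are $K$, $\epsilon$ and levels $0=q_0<\dots<q_L<1$. Set aside $mL$ groups of $\lceil\sqrt d\rceil$ blocks, and let $B,Y$ denote the remaining data. For $l=0,\dots,L-1$, with $t=ml$ and fresh standard Gaussian matrices $W',W''$, do the following.
\begin{enumerate}
\item Let $\widehat H=[\widehat H_1\cdots\widehat H_t]$, $\widehat C=[\hat c_1\cdots\hat c_t]^\top$ and $\widehat Q=\widehat C^\top\widehat C$. Put
\[
\widehat\Omega=\sqrt{q_l}\,\widehat H\widehat C\widehat Q^{-1}+W'(I-q_l\widehat Q^{-1})^{1/2}\qquad(\widehat\Omega=W'\text{ if }l=0).
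\]
\item Orthonormalize the columns of $\tilde g=g_{q_l}(\widehat\Omega,Y)+\epsilon r^{-1/2}W''$ against $v_1,\dots,v_t$. Call the results $v_{t+1},\dots,v_{t+m}$.
\item For $j=t+1,\dots,t+m$, let $u_j$ be the normalized component of $B^\top v_j$ orthogonal to $u_1,\dots,u_{j-1}$. Let $\hat c_j$ be the average of $\rho^{-1}\langle\tilde b_i,u_j\rangle\tilde y_i$ over the $j$-th group. With $V_j=[v_1\cdots v_j]$ and $\widehat\Theta=I-\sum_{i<j}\hat c_i\hat c_i^\top$, put
\[
\hat p_j=\frac{\widehat\Theta^{-1}\hat c_j}{(1-\hat c_j^\top\widehat\Theta^{-1}\hat c_j)^{1/2}},\qquad
\widehat H_j=V_j^\perp Bu_j+\sqrt d\sum_{i\le j}\langle\hat p_i,\hat c_j\rangle v_i .
\]
\end{enumerate}
Return $\sum_ju_j\hat c_j^\top$, projected onto the Frobenius ball of radius $\sqrt m$. Return $0$ if some step is undefined.

\medskip
Here $\hat c_j$ estimates $X^{*\top}u_j$, and the sum in $\widehat H_j$ corrects for the reuse of $B$. When $\sigma=0$, the first column $y$ of $Y$ is enough to finish.

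\medskip\noindent\textbf{Algorithm 2 (exact recovery).}
The parameters are $\delta_0$ and an absolute constant $c_0$. For each $l\ge0$ with $\delta_l=0.9^l\delta_0>c_0/r$, set aside a group of $\lceil d\sqrt{\delta_l}\rceil$ blocks.
\begin{enumerate}
\item Run Algorithm 1 on the other blocks. Let $u$ be the normalized first column of its output.
\item For each $l$ in turn, use only group $l$ and put $\delta=\delta_l$. Let $\chi(z,y)$ be $\operatorname{sign}(y-z)1\{|y-z|\le\delta\}$ minus its mean over $y\sim N(0,1)$. Put $z=Bu$ and $g_i=r^{-1}\sum_j\chi(z_i,y_j)$, where $j$ runs over the block of row $i$. With $w=(I-uu^\top)B^\top g$, replace $u$ by the normalization of $u+\frac\delta4w/\|w\|$ (keep $u$ if $w=0$).
\item Starting from $x'=u$, run $O(\log n)$ AltMin iterations on all the data. In each, let $P'$ minimize $\|y-PBx'\|$ over $r$-local $P$, and replace $x'$ by $x'+B^\top(P'^\top y-Bx')/n$. Return the last $P'$.
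\end{enumerate}
Step 3 uses a gradient step so that products can be counted. The proof also covers the exact update $x'\gets B^\dagger P'^\top y$ of \cite{source}.

\section{Analysis}
\subsection{Analysis of the minimax risk}
\begin{theorem}\label{thm:risk}
Under Assumption \ref{ass} with $\sigma>0$, every limit point of $1-\inf_{\widehat X}\risk(\widehat X)$ lies between the smallest and the largest maximizer of $\Phi$. For all but countably many $\alpha$ there is a single maximizer $\qo$, and then
\[
\inf_{\widehat X}\risk(\widehat X)\longrightarrow1-\qo .
\]
\end{theorem}

The proof, in Appendix A, adds the blocks one at a time and computes the information in each new block. The likelihood of a block is a permanent of growing size, and the next lemma controls it uniformly in $r$.

For $Q\succeq0$ with eigenvalues $\lambda_1,\dots,\lambda_m<\rho^{-2}$, let
\begin{equation}\label{psi}
\psi(Q)=-\frac12\sum_{\beta\ne0}\log\big(1-(\rho^2\lambda)^\beta\big)
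=\sum_{j\ge1}\frac1{2j}\Big(\det\big(I-\rho^{2j}Q^j\big)^{-1}-1\Big).
\end{equation}
Each inverse determinant is increasing and log-convex in $\lambda$. Hence $\psi$ is smooth, increasing and, by (F4), convex. By symmetry $\nabla\psi(qI)=\frac12J(q)I$. Also $\Phi(q)=q+\log(1-q)+\frac{2\alpha}m\psi(qI)$.

Consider one block $(B,Y)$, where $B$ may have any number of columns. Let $\E_0$ refer to independent standard Gaussian $B$ and $Y$. For $\rho\|M\|<1$, let $L_M$ be the density, relative to this law, of the block obtained by drawing $y_j\sim N(\rho M^\top b_j,I-\rho^2M^\top M)$ for each row $b_j$ and then shuffling the $y_j$ uniformly. Write $\Ent(L)=\E_0[L\log L]$.

\begin{lemma}\label{lem:block}
Fix $a<1$. For an $m\times m$ matrix $A$ with $\|A\|\le a$ and eigenvalues $\lambda$, let $\mathcal K(A)=\prod_{\beta\neq0}(1-\lambda^\beta)^{-1}$. As $r\to\infty$, uniformly over $\rho^2\|M\|^2,\rho^2\|M'\|^2\le a$ and over the dimension,
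\[
\E_0[L_ML_{M'}]-\mathcal K(\rho^2M^\top M')\to0,\qquad \Ent(L_M)-\psi(M^\top M)\to0 .
\]
Moreover $\E_0L_M^2\le\mathcal K(aI)$ for all $r$.
\end{lemma}

\begin{proof}
Let $A=\rho^2M^\top M'$. Expand both densities as averages over permutations. The expectation of each term factors over the cycles of the relative permutation. By (F1), a cycle of length $j$ contributes $\sum_k\tr\operatorname{Sym}^k(A^j)=\sum_\beta\lambda^{j\beta}$. The cycle index formula gives
\[
\sum_{r\ge0}x^r\,\E_0[L_ML_{M'}]=\exp\Big(\sum_{j\ge1}\frac{x^j}j\sum_\beta\lambda^{j\beta}\Big)=\frac1{1-x}\prod_{\beta\ne0}\frac1{1-x\lambda^\beta}.
\]
So $\E_0[L_ML_{M'}]$ is the sum of the first $r+1$ coefficients of the last product. These are dominated by the coefficients for $A=aI$, which proves the first and third claims.

For the second, use $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$ for $x,y\ge0$. It gives
\begin{equation}\label{ent}
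|\Ent(L)-\Ent(L')|\le C\|L-L'\|_2^{1/2}\big(1+\|L\|_2+\|L'\|_2\big).
\end{equation}
By rotation we may take $M$ to be $m\times m$ and diagonal. By \eqref{ent} and the first claim, pointwise convergence suffices. Let $\lambda$ now be the diagonal of $\rho^2M^2$.

Consider the sums $r^{-1/2}\sum_jh_\beta(b_j)$ and $r^{-1/2}\sum_jh_\beta(y_j)$ for $1\le|\beta|\le K$. They converge to independent standard Gaussian pairs, with squared correlation $0$ under $\E_0$ and $\lambda^\beta$ under $L_M$. The likelihood ratio $L^{(K)}$ of the two limits has second moment $\prod_{1\le|\beta|\le K}(1-\lambda^\beta)^{-1}$, and $\Ent(L^{(K)})$ is half the logarithm of this product. For a bounded continuous function $F\ge0$ of the sums,
\[
\E_0(L_M-F)^2\to\mathcal K(\rho^2M^2)-\|L^{(K)}\|_2^2+\|L^{(K)}-F\|_2^2 .
\]
This is small when $K$ is large and $F$ is close to $L^{(K)}$. Since $\Ent(F)$ converges to its Gaussian value, two uses of \eqref{ent} finish the proof.
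\end{proof}

\begin{corollary}\label{cor}
Let $\alpha=\theta\, m\sigma^{2m}\log(\sigma^{-2})/\zeta(m+1)$ with $\theta>0$ fixed. Let $d\to\infty$ under Assumption \ref{ass}, and then let $\sigma\to0$. The minimax risk tends to $0$ if $\theta>1$ and to $1$ if $\theta<1$.
\end{corollary}

\begin{proof}
Write $\rho^2q=e^{-t}$. The second form of \eqref{psi} gives $2\psi(qI)\sim\zeta(m+1)t^{-m}$ as $t\to0$. Hence $\Phi(q)=q+\log(1-q)+o(1)$ uniformly for $1-q\ge\sigma^2\log^2\sigma$. On the remaining range, $\Phi(q)\le(\theta-1+o(1))\log\sigma^{-2}$, with equality at $1-q=\sigma^2/|\log\sigma|$. So all maximizers tend to $1$ if $\theta>1$ and to $0$ if $\theta<1$.
\end{proof}

\subsection{Analysis of matrix--vector algorithms}
\begin{theorem}\label{thm:alg}
Under Assumption \ref{ass}, let $0<q<\qa$. For parameters depending only on $(\alpha,\sigma,m,q)$, Algorithm 1 satisfies $\|\widehat X-X^*\|_F^2\le m(1-q)$ whp, uniformly in $X^*,P^*$. In particular $\limsup\risk(\widehat X)\le1-q$. It uses $O(1)$ products and $O(nd)$ operations.
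\end{theorem}

A \emph{$T$-product algorithm} knows $Y$ and has unlimited computation and randomness, but sees $B$ only through $T\ge1$ exact, adaptively chosen products.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass} and the uniform prior, suppose that $\Phi'(q)<0$ and $T=o(d/\log n)$. Then every $T$-product algorithm has $\|\widehat X-X^*\|_F^2\ge m(1-q)$ whp.
\end{theorem}

A zero of $\Phi'$ is a sign change unless $\alpha$ is one of the countably many critical values of $q/((1-q)J(q))$. Apart from those values, $1-\qa$ is therefore the infimum of the limiting risks of such algorithms. If $\sigma>0$ and $\Phi'$ has only one zero, it equals the minimax risk.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass} with $\sigma=0$ and $n\le d^{O(1)}$, let
\[
\alpha_*(m)=\max_{0<q<1}\ \frac{q}{1-q}\bigg(\sum_{j\ge1}\frac{q^{j-1}}{(1-q^j)^{m+1}}\bigg)^{-1}.
\]
\begin{enumerate}
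\item[(a)] If $\alpha>\alpha_*(m)$ and $\eta>0$, then Algorithm 2 with suitable parameters returns $P^*$ with probability at least $1-\eta-o(1)$, for all $X^*,P^*$. It uses $O(\log n)$ products and $O(nd\log n)$ operations. The signal is then $B^\dagger P^{*\top}Y$.
\item[(b)] If $\alpha<\alpha_*(m)$, then under the uniform prior every $o(d/\log n)$-product algorithm returns $P^*$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices B--D. Both the upper and the lower bound use an exact description of what products reveal.

Let $B$ be an $N\times d$ standard Gaussian matrix and $Z=BX$. A \emph{query sequence} picks orthonormal $v_1,v_2,\ldots\in\R^N$ one at a time. After picking $v_t$ it receives
\[
w_t=U_{t-1}^\perp B^\top v_t,\qquad u_t=w_t/\|w_t\|,\qquad Bu_t,
\]
where $U_t=[u_1\cdots u_t]$ and $V_t=[v_1\cdots v_t]$. The choice of $v_t$ may depend on earlier answers, on $X$ and $Z$, and on auxiliary variables independent of $(B,X)$.

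\begin{lemma}\label{lem:query}
Let $T=o(d)$. For $t\le T$ there are $R_t\sim\chi_{d-m-t+1}$ and $G_t\sim N(0,I_N)$, independent of each other and of everything before the $t$-th answer, with the following properties. Put $D_0=Z$, $\Theta_0=I$ and
\begin{equation}\label{rec}
\begin{gathered}
p_t=D_{t-1}^\top v_t/R_t,\qquad D_t=D_{t-1}-G_tp_t^\top,\qquad \Gamma_t=\textstyle\sum_{j\le t}p_jp_j^\top,\qquad\Theta_t=(I+\Gamma_t)^{-1},\\
\kappa_t=(1+p_t^\top\Theta_{t-1}p_t)^{1/2},\qquad c_t=\Theta_{t-1}p_t/\kappa_t,\qquad H_t=D_{t-1}c_t+G_t/\kappa_t .
\end{gathered}
\end{equation}
\begin{enumerate}
\item[(a)] $X^\top u_t=c_t$, $\ X^\top U_t^\perp X=\Theta_t$, $\ \|w_t\|=R_t\kappa_t$, and $Bu_t=\|w_t\|v_t+V_t^\perp H_t$.
\item[(b)] Whp, uniformly in $t\le T$ and $a\in\R^m$, both $\|V_t^\top D_ta\|^2$ and $\|V_t^\top D_{t-1}a\|^2$ equal $(1+o(1))\,d\,a^\top\Gamma_ta$.
\item[(c)] Suppose that $X$ is Haar and the choices do not use $X$ directly. Then $u_t$ is uniform on the unit sphere orthogonal to $U_{t-1}$, given $U_{t-1}$, $Z$, the auxiliary variables and $(R_j,G_j)_{j\le t}$.
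\end{enumerate}
\end{lemma}

\begin{proof}
The Sherman--Morrison formula gives, for any vectors $p_t$,
\begin{equation}\label{kalman}
\Theta_t=\Theta_{t-1}-c_tc_t^\top,\qquad D_t\Theta_t=D_{t-1}\Theta_{t-1}-H_tc_t^\top=Z-\textstyle\sum_{j\le t}H_jc_j^\top .
\end{equation}
(a) Let $X_t=U_t^\perp X$, and let $\Pi_t$ project onto the orthogonal complement of the columns of $X$ and $U_t$. We show by induction that $X_t^\top X_t=\Theta_t$, that $BX_t=V_t^\perp D_t\Theta_t$, and that given the past $B\Pi_t$ is distributed as $V_t^\perp B'\Pi_t$ for a fresh Gaussian $B'$.

Assume this for $t-1$. Then $\Pi_{t-1}B^\top v_t=R_te_t$, with $e_t$ uniform on the unit sphere of the range of $\Pi_{t-1}$. Also $Be_t=R_tv_t+V_t^\perp G_t$, where the coordinates of $G_t$ along $V_t$ are supplied independently. What remains of $B$ is Gaussian as claimed. Since $U_{t-1}^\perp=X_{t-1}\Theta_{t-1}^{-1}X_{t-1}^\top+\Pi_{t-1}$,
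\[
w_t=R_t(X_{t-1}p_t+e_t),\qquad u_t=(X_{t-1}p_t+e_t)/\kappa_t,\qquad X_t=X_{t-1}-u_tc_t^\top .
\]
Multiplying by $B$ and using \eqref{kalman} gives (a) and completes the induction.

(b) By \eqref{rec},
\begin{equation}\label{tri}
V_t^\top D_t=\big(\operatorname{diag}(R_1,\dots,R_t)-\mathcal T_t\big)[p_1\cdots p_t]^\top ,
\end{equation}
where $\mathcal T_t$ is triangular with entries $\langle v_j,G_i\rangle$, $j\le i$. The same holds for $V_t^\top D_{t-1}$ with the last column of $\mathcal T_t$ set to zero. These entries are i.i.d.\ standard Gaussian, so $\E\|\mathcal T_T\|\le C\sqrt T$ by comparison with a full Gaussian matrix. Finally $\max_t|R_t-\sqrt d|=o(\sqrt d)$ whp.

(c) By induction, the conditional law of $(X_{t-1},e_t)$ is invariant under the orthogonal maps fixing $U_{t-1}$. The pair $(u_t,X_t)$ is a linear function of it, with coefficients fixed by the conditioning, so it has the same invariance.
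\end{proof}

\noindent\textbf{Remark.} If the $p_t$ are replaced by constants, \eqref{rec} is the Kalman filter for the observations $Zp_t+G_t$. By \eqref{kalman} and induction, in each row $H_1,\dots,H_t$ are then independent standard Gaussians and are independent of $D_t$. The covariance of $Z$ with $H_j$ is $c_j$, and its covariance with $D_t$ is $I$.

\section{Results}
The table gives numerical values of our formulas. They are not simulations.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Number of views $m$&1&2&3\\\hline
Threshold $\alpha_*(m)$&0.1846&0.1244&0.0934\\\hline
Collapsed risk at the threshold ($\sigma=0$)&0.815&0.876&0.907\\\hline
$1-\qa$ just below the threshold ($\sigma=0$)&0.56&0.69&0.76\\\hline
$\sigma^2J(1)$ at $\sigma=1$&2.74&4.92&9.15\\\hline
\end{tabular}
\end{center}

\paragraph{Exact recovery.} Algorithm 2 succeeds at block counts where the collapsed initialization still misses more than $80\%$ of the signal energy.

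\paragraph{The worth of a block.} For fixed $\sigma>0$ and $\alpha\to\infty$, the equation $\Phi'=0$ gives $1-\qo\sim1-\qa\sim1/(\alpha J(1))$. The collapsed estimator has limiting risk $\sigma^2/(\alpha-1)$. In this limit a block is therefore worth $\sigma^2J(1)$ labeled measurements.

\paragraph{A gap with noise.} Fix $\alpha<\alpha_*(m)$. Noise only decreases $J$, so Theorem \ref{thm:lower} bounds the risk of $o(d/\log n)$-product algorithms away from zero uniformly in $\sigma$. By Corollary \ref{cor} and monotonicity in $s$, the limiting minimax risk tends to zero as $\sigma\to0$.

\section{Conclusion}
Under Assumption \ref{ass}, one explicit function determines both the statistical limit of $r$-local unlabeled sensing and the limit of matrix--vector methods. Our lower bound does not apply to algorithms that read all of $B$, such as lattice reduction. Our convergence result for AltMin uses a new initialization and does not cover the collapsed one. We also give no rate of convergence in $r$.

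\appendix
\section{Proof of Theorem \ref{thm:risk}}
Under the uniform prior, the posterior mean is equivariant under rotations of $\R^d$ and invariant under $r$-local permutations. Its risk is therefore the same for all $(X^*,P^*)$, so the minimax risk equals the Bayes risk.

For $0\le\ell\le s$ and an $m\times m$ matrix $h\succeq0$, observe the first $\ell$ blocks and $\Xi=X(dh)^{1/2}+G$, with $G$ standard Gaussian. Define
\[
\mathcal Z=\int\prod_{i\le\ell}L_{X'}(B_i,Y_i)\,e^{\langle\Xi,X'(dh)^{1/2}\rangle-d\tr h/2}\,dX',\qquad F(\ell,h)=\frac1d\E\log\mathcal Z,
\]
where $dX'$ is the Haar measure. Write $[\,\cdot\,]$ for the posterior average over independent copies $X',X''$. Let $M=[X']$ and $Q(\ell,h)=\E M^\top M$.

Independent side channels with parameters $h,h'$ are equivalent to one with parameter $h+h'$. So $Q$ is increasing in both arguments, and $0\preceq Q\preceq I$. Since $dF=\ell\Ent(L_X)+d\tr h/2-\MI(X;\text{data})$, (F2) gives
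\begin{equation}\label{grad}
F(\ell,h+A)-F(\ell,h)=\frac12\int_0^1\langle A,Q(\ell,h+tA)\rangle\,dt\quad(A\succeq0),\qquad 0\le F\le C+\tfrac12\tr h .
\end{equation}
Given the data, a new block has density $[L_{X'}]$. Hence
\[
\Delta(\ell,h):=d\big(F(\ell+1,h)-F(\ell,h)\big)=\E\Ent([L_{X'}]),
\]
and this is increasing in $h$ by Jensen's inequality.

\begin{lemma}\label{lem:cavity}
For fixed $\eta>0$, uniformly in $\ell<s$ and bounded $h$,
\[
\int_0^\eta\big|\Delta(\ell,h+uI)-\psi(Q(\ell,h+uI))\big|\,du\to0 .
\]
\end{lemma}

\begin{proof}
First, $\operatorname{Var}\log\mathcal Z\le Cd$. Indeed, by invariance we may condition on $X$. Removing one block changes $\log\mathcal Z$ by $\log[L_{X'}]$, where the posterior omits that block. The second moment of this change is $\E\,\E_0\big([L_{X'}]\log^2[L_{X'}]\big)$, which is bounded by Lemma \ref{lem:block}. Also $\log\mathcal Z$ is $\sqrt{d\tr h}$-Lipschitz in $G$. The Efron--Stein and Gaussian Poincar\'e inequalities give the claim.

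Let $\epsilon=d^{-1/4}$ and $\omega(h)=\tr Q(\ell,h+\epsilon I)-\tr Q(\ell,h)$. By telescoping, $\int_0^\eta\omega(h+uI)\,du\le m\epsilon$. We bound two fluctuations in terms of $\omega$.

Let $\Sigma$ be the posterior covariance of $X$, viewed as a vector, so that $\|\Sigma\|\le m$. The best linear use of an extra channel with parameter $\epsilon I$ reduces the squared error by $\tr\Sigma^2(\Sigma+I/(\epsilon d))^{-1}\ge\|\Sigma\|^2/(m+1)$. Thus $\E\|\Sigma\|^2\le C\omega$. Writing $X'^\top X''-M^\top M=(X'-M)^\top X''+M^\top(X''-M)$, we get
\begin{equation}\label{thermal}
\E\big[\|X'^\top X''-M^\top M\|_F^2+\|M^\top X'-M^\top M\|_F^2\big]\le C\,\E\|\Sigma\|\le C\sqrt\omega .
\end{equation}

Next fix a unit vector $a$, and observe in addition a Brownian motion with drift $\sqrt d\,Xa$ up to time $\epsilon$. At time $t$ this raises $h$ to $h+taa^\top$; let $M_t$ be the posterior mean. By (F3), $\log\mathcal Z$ changes by $\frac d2\int_0^\epsilon\|M_ta\|^2dt$ plus a term of variance at most $\epsilon d$. The variance bound at both ends shows that the time average of $\|M_ta\|^2$ has standard deviation at most $C/(\epsilon\sqrt d)$. Moreover $\E\|M_t-M\|_F^2\le\omega$ for $t\le\epsilon$. By polarization,
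\begin{equation}\label{quenched}
\E\|M^\top M-Q(\ell,h)\|\le C(\sqrt\omega+d^{-1/4}).
\end{equation}

By Lemma \ref{lem:block},
\[
\E_0\big([L_{X'}]-L_M\big)^2=[\mathcal K(\rho^2X'^\top X'')]-2[\mathcal K(\rho^2M^\top X')]+\mathcal K(\rho^2M^\top M)+o(1).
\]
Since $\rho<1$, the functions $\mathcal K$ and $\psi$ are Lipschitz on the sets involved. Combining \eqref{thermal}, \eqref{ent}, Lemma \ref{lem:block} and \eqref{quenched} gives $|\Delta-\psi(Q)|\le C\omega^c+o(1)$. Integrating in $u$ proves the lemma.
\end{proof}

Let $\varphi(Q)=\frac12(\tr Q+\log\det(I-Q))$. We next prove that
\begin{equation}\label{limit}
F(s,h)\to f(\alpha,h):=\max_{0\preceq Q\prec I}\big\{\alpha\psi(Q)+\tfrac12\langle h,Q\rangle+\varphi(Q)\big\}.
\end{equation}

\paragraph{Initial value.} By the polar decomposition, $\sqrt dX$ can be coupled to a standard Gaussian matrix at mean squared Frobenius distance $O(1)$. By (F2), the two mutual informations with their side channels differ by $O(\sqrt d)$. Hence $F(0,h)\to\frac12(\tr h-\log\det(I+h))=f(0,h)$, locally uniformly.

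\paragraph{Lower bound.} Fix $Q_0$ and put $A=2\nabla\psi(Q_0)\succeq0$ and $h_\ell=h+(s-\ell)A/d$. Let $\bar F,\bar Q$ be the averages of $F,Q$ over shifts of $h$ by $uI$, $u\in[0,\eta]$. By monotonicity, $\bar Q(\ell,h_\ell)\preceq\bar Q(\ell,h_{\ell+1})+\|A\|I/(\eta d)$. Lemma \ref{lem:cavity}, \eqref{grad} and the convexity of $\psi$ give
\begin{align*}
d\big(\bar F(\ell+1,h_{\ell+1})-\bar F(\ell,h_\ell)\big)&\ge\psi(\bar Q(\ell,h_{\ell+1}))-\tfrac12\langle A,\bar Q(\ell,h_{\ell+1})\rangle-o(1)\\
&\ge\psi(Q_0)-\tfrac12\langle A,Q_0\rangle-o(1).
\end{align*}
Sum over $\ell$, use $f(0,h+\alpha A)\ge\frac12\langle h+\alpha A,Q_0\rangle+\varphi(Q_0)$, and let $\eta\to0$. Maximizing over $Q_0$ gives $\liminf F(s,h)\ge f(\alpha,h)$.

\paragraph{Upper bound.} Fix a small $\epsilon>0$. For a finite set $\mathcal Q$ of matrices $0\preceq Q\prec I$ that contains $(1-\epsilon)I$, let
\[
g(t,h)=\frac1b\log\sum_{Q\in\mathcal Q}\exp\Big(b\big(t\psi(Q)+\tfrac12\langle h,Q\rangle+\varphi(Q)\big)\Big),\qquad b=\frac{1+\log|\mathcal Q|}\epsilon .
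\]
Then $g\le f+\epsilon$, and $g$ has bounded second derivatives. Both $2\nabla_hg$ and $\partial_tg$ are averages over $\mathcal Q$ with the same weights. So $0\preceq2\nabla_hg\preceq I$ and, by Jensen's inequality, $\partial_tg\ge\psi(2\nabla_hg)$. Put
\[
\mu_\ell=\max_{h\succeq0}\big\{F(\ell,h)-g(\ell/d,h)-\epsilon\tr h\big\}.
\]
By \eqref{grad}, the maximum is attained in a compact set that does not depend on $d$, $\ell$ or $\mathcal Q$. Choose $\mathcal Q$ so that $g(0,\cdot)\ge f(0,\cdot)-\epsilon$ on this set. Then $\mu_0\le\epsilon+o(1)$.

Let $h$ attain $\mu_{\ell+1}$, and evaluate derivatives of $g$ at $((\ell+1)/d,h)$. For a unit vector $a$, monotonicity and then maximality give
\[
\tfrac{\sqrt\eta}2\,a^\top Q(\ell,h+\eta I)a\le F(\ell+1,h+\eta I+\sqrt\eta\,aa^\top)-F(\ell+1,h)\le\sqrt\eta\,(a^\top\nabla_hg\,a+\epsilon)+C_g\eta .
\]
For $\eta$ small in terms of $g$, it follows that $Q(\ell,h+\eta I)\preceq2\nabla_hg+3\epsilon I$. Since $\Delta$, $Q$ and $\psi$ are increasing, Lemma \ref{lem:cavity} yields
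\[
\Delta(\ell,h)\le\psi(Q(\ell,h+\eta I))+o(1)\le\partial_tg+C\epsilon+o(1),
\]
with $C$ independent of $\epsilon$. Thus $\mu_{\ell+1}\le\mu_\ell+(C\epsilon+o(1))/d$. Summing and letting $\epsilon\to0$ proves \eqref{limit}.

\paragraph{From \eqref{limit} to the risk.} The arithmetic--geometric mean inequality gives $\lambda^{j\beta}\le\sum_i(\beta_i/|\beta|)\lambda_i^{j|\beta|}$. Hence $\psi(Q)\le m^{-1}\sum_i\psi(\lambda_iI)$, and
\[
f(\alpha,uI)=\tfrac m2\max_q\{\Phi(q)+uq\}.
\]
Let $q_d(\ell,u)=\tr Q(\ell,uI)/m$. The Bayes risk is $1-q_d(s,0)$. By \eqref{grad},
\begin{equation}\label{sandwich}
q_d(\ell,0)\le\frac2{mu}\big(F(\ell,uI)-F(\ell,0)\big)\le q_d(\ell,u).
\end{equation}
Taking $\ell=s$, $d\to\infty$ and then $u\to0$ shows that $\limsup q_d(s,0)$ is at most the largest maximizer of $\Phi$.

For the other direction let $s'=\lfloor(\alpha-\epsilon)d\rfloor$, and let $q_\epsilon$ maximize $\Phi$ with $\alpha-\epsilon$ in place of $\alpha$. By \eqref{sandwich}, $\liminf q_d(s',u)\ge q_\epsilon$ for every $u>0$. It remains to remove the side channel. The chain rule gives
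\[
\sum_{\ell<s}\MI(\Xi;\text{block }\ell+1\mid\text{first }\ell\text{ blocks})\le\MI(\Xi;X)\le mdu/2 .
\]
So some term with $s'\le\ell<s$ is at most $Cu/\epsilon$. For that $\ell$, let $M_u$ and $M_0$ be the posterior means with and without $\Xi$. Compare the two corresponding conditional laws of the next block. Under them, the statistic $\tilde b^\top(M_u-M_0)\tilde y$ has bounded second moments, and its means differ by $\rho\|M_u-M_0\|_F^2$. By Cauchy--Schwarz this difference is at most $C$ times the Hellinger distance, and so at most $C\sqrt{\KL}$. Therefore
\[
m\big(q_d(\ell,u)-q_d(\ell,0)\big)=\E\|M_u-M_0\|_F^2\le C\sqrt{u/\epsilon}.
\]
By monotonicity, $q_d(s,0)\ge q_d(s',u)-C\sqrt{u/\epsilon}$. Let $d\to\infty$, $u\to0$ and $\epsilon\to0$ in this order. Every limit point of $q_\epsilon$ maximizes $\Phi$, which gives the lower bound.

Finally, $\max\Phi$ is convex in $\alpha$, and distinct maximizers give distinct subgradients. So the maximizer is unique outside a countable set of $\alpha$. \qed

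\section{Proof of Theorem \ref{thm:alg}}
Since $\Phi'>0$ on $[0,q]$, we can choose levels with $q_L=q$ and $q_{l+1}/(1-q_{l+1})<\alpha J(q_l)$. The law of the error does not depend on $(X^*,P^*)$, so we fix them. The algorithm is a query sequence on the remaining $s-O(\sqrt d)$ blocks, and Lemma \ref{lem:query} applies.

We prove by induction on $l$ that, at $t=ml$, $\Gamma_t=O_P(1)$ and, if $l\ge1$,
\begin{equation}\label{induct}
\Gamma_t\succeq\Big(\frac{q_l}{1-q_l}+c\Big)I\quad\text{whp.}
\end{equation}
Each $\hat c_j$ is an unbiased average over fresh blocks, so $\hat c_j-c_j=O_P(d^{-1/4})$. The final squared error is thus at most $\tr\Theta_{mL}+o_P(1)$, and \eqref{induct} for $l=L$ proves the theorem. Assume the claim for $l$.

\paragraph{Step 1: the correction term.} By \eqref{rec} and \eqref{kalman}, $p_j$ is the same smooth function of $c_1,\dots,c_j$ as $\hat p_j$ is of $\hat c_1,\dots,\hat c_j$. Since $\Gamma_t=O_P(1)$, we get $\hat p_j-p_j=O_P(d^{-1/4})$. By \eqref{tri}, $\langle v_i,H_j\rangle=\sqrt d\langle p_i,c_j\rangle+O_P(1)$ for $i\le j$. Lemma \ref{lem:query}(a) then gives $\|\widehat H_j-H_j\|=O_P(d^{1/4})$.

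If $l\ge1$, then $\widehat Q\succeq q_lI$ whp by \eqref{induct}. Let $\Omega$ be $\widehat\Omega$ with each $\widehat H_j$ replaced by $H_j$. Then $\|\widehat\Omega-\Omega\|_F=O_P(d^{1/4})$.

\paragraph{Step 2: a uniform law of large numbers.} The matrix $\mathcal G=[Z,G_1,\dots,G_t,W']$ is standard Gaussian. We have $\Omega=\mathcal G\Lambda$ and $D_t=\mathcal G\Lambda'$ for random coefficient matrices of size $O_P(1)$. The remark after Lemma \ref{lem:query} amounts to algebraic identities for these coefficients: $\Lambda^\top\Lambda=I$, $\Lambda^\top\Lambda'=0$, and the top $m\times m$ block of $\Lambda'$ is $I$. The top block of $\Lambda$ tends to $\sqrt{q_l}I$ in probability.

Let $g=g_{q_l}(\Omega,Y)$, and first regard $(\Lambda,\Lambda')$ as a deterministic bounded parameter satisfying these identities. Write $d_j$ for the rows of $D_t$. One block contributes
\[
\sum_{\beta,\beta'}A_\beta A_{\beta'}\frac1r\sum_j\nabla f_\beta(\omega_j)\nabla f_{\beta'}(\omega_j)^\top\qquad\text{and}\qquad\sum_\beta A_\beta N_\beta
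\]
to $g^\top g$ and $g^\top D_t$ respectively, where $N_\beta=r^{-1/2}\sum_j\nabla f_\beta(\omega_j)d_j^\top$.

Both $A_\beta$ and $N_\beta$ are normalized sums of i.i.d.\ centered terms. Extend them to a ball of parameters by subtracting their means. Their derivatives of every order in the parameter are again such sums, so they have moments of every order bounded uniformly in $r$. By Sobolev embedding, the same is true of their $C^1$ norms on the ball. The blocks are i.i.d., so a finite net and Chebyshev's inequality give a law of large numbers that is uniform in the parameter. It therefore applies to the random coefficients.

We now compute the means. In the first expression, the average over $j$ may be replaced by its mean at a cost $O(r^{-1/2})$. In the second, $d_j$ is independent of $\omega_j$ and has covariance $\rho I$ with the unshuffled response. Hence $\E[S_\beta(\Omega)N_\beta]=0$, and Gaussian integration by parts gives $\E[S_\beta(Y)N_\beta]=\rho\,\E[\nabla f_\beta(\omega)\nabla f_\beta(y)^\top]$.

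If $f_\beta=h_\beta$, $|\beta|=k$, and the covariance of $y$ and $\omega$ is $\tau I$, then (F1) gives
\[
\E A_\beta A_{\beta'}=1_{\beta=\beta'}\frac{\tau^{2k-2}}{1-\tau^{2k}},\quad
\E\nabla h_\beta(\omega)\nabla h_\beta(\omega)^\top=\operatorname{diag}\beta,\quad
\E\nabla h_\beta(\omega)\nabla h_\beta(y)^\top=\tau^{k-1}\operatorname{diag}\beta .
\]
Using $f_\beta$ changes these means by $O_K(\epsilon)$. With $J_K=\sum_{k\le K}\binom{m+k-1}m\tau^{2k-2}/(1-\tau^{2k})$, we obtain
\begin{equation}\label{lln}
s^{-1}g^\top g=J_KI+O_K(\epsilon)+o_P(1),\qquad s^{-1}g^\top D_t=\rho J_KI+O_K(\epsilon)+o_P(1).
\end{equation}

\paragraph{Step 3: from $g$ to $\tilde g$.} Let $\hat g=g_{q_l}(\widehat\Omega,Y)$, and let $\delta_i$ be the Frobenius norm of block $i$ of $\widehat\Omega-\Omega$. Then $\sum\delta_i^2=O_P(d^{1/2})$ and $\sum\delta_i=O_P(d^{3/4})$. In block $i$, $A_\beta$ changes by at most $C\delta_i$. The gradient $\nabla S_\beta$ has bounded norm and changes by at most $C\delta_i/\sqrt r$.

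By the moment bounds, the maxima over blocks of $|A_\beta|$, $\|N_\beta\|$ and $(r^{-1}\sum_j\|d_j\|^2)^{1/2}$ are $O_P(d^{1/10})$. Consequently
\[
\|\hat g-g\|_F=O_P(d^{1/10+1/4})=o_P(\sqrt d),\qquad\|(\hat g-g)^\top D_t\|\le O_P(d^{1/5})\sum_i(\delta_i+\delta_i^2)=o_P(d).
\]
The independent term $\epsilon r^{-1/2}W''$ adds $\epsilon^2sI+o_P(d)$ to the Gram matrix and $O_P(\sqrt d)$ to the product with $D_t$. So \eqref{lln} holds for $\tilde g$. The same term makes $\tilde g^\top V_t^\perp\tilde g\succeq\frac12\epsilon^2sI$ whp.

\paragraph{Step 4: the induction.} By \eqref{lln} and Lemma \ref{lem:query}(b), $\tilde g^\top V_t^\perp D_t=O_P(d)$. With the last bound of Step 3, this gives $D_t^\top v_j=O_P(\sqrt d)$ for $t<j\le t+m$. These $v_j$ and $\tilde g$ are chosen before $G_{t+1},\dots,G_{t+m}$. Hence the new $p_j$ are $O_P(1)$, and $\tilde g^\top D_{t+m}=\tilde g^\top D_t+O_P(\sqrt d)$.

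The columns of $\tilde g$ lie in the span of $V_{t+m}$. So, uniformly over unit vectors $a$,
\[
(1+o_P(1))\,a^\top\Gamma_{t+m}a=\frac{\|V_{t+m}^\top D_{t+m}a\|^2}d\ge\frac{(a^\top\tilde g^\top D_{t+m}a)^2}{d\,\|\tilde ga\|^2}=\alpha\rho^2J_K+O_K(\epsilon)+o_P(1).
\]
By \eqref{J}, $\rho^2J_K\to J(q_l)$ as $K\to\infty$. Taking $K$ large and then $\epsilon$ small proves \eqref{induct} for $l+1$. \qed

\section{Proof of Theorem \ref{thm:lower}}
The plan is to compare \eqref{rec} with a process in which the $p_t$ are independent of the data. The comparison costs $O(\log n)$ in relative entropy per product. In the second process, passing the level $q$ has probability $e^{-cd}$ by the following lemma.

\begin{lemma}\label{lem:tail}
Fix $q\in(0,1)$ and $\gamma>\alpha J(q)$. Let $Z=\sqrt q\,\Omega+\sqrt{1-q}\,E$, where $\Omega,E$ are independent standard Gaussian $N\times m$ matrices. Let $Y$ be generated from the first $n$ rows of $Z$ as in the model, with uniform $P^*$. Let $V$ have $T=o(d)$ orthonormal columns and be a function of $(\Omega,Y)$ and independent randomness. Then, for large $d$,
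\[
\Pr\big[\|V^\top E\|^2\ge(1-q)\gamma d\big]\le e^{-cd},
\]
where $c$ does not depend on the rule that defines $V$.
\end{lemma}

\begin{proof}
By a finite net it suffices to bound $\|V^\top Ea\|$ for a fixed unit vector $a$. Choose $\alpha J(q)<\gamma'<\gamma''<\gamma$ and a small $\delta>0$. Let $\xi=\sqrt\delta Ea+\sqrt{1-\delta}\,G$, with $G$ a fresh standard Gaussian vector. Regressing a row of $Z$ on the same row of $(\Omega,\xi)$ gives a coefficient matrix $M$ with $M^\top M=qI+\delta(1-q)aa^\top\prec I$.

Compare the law of $(\Omega,\xi,Y)$ with the law in which $\xi$ is independent of $(\Omega,Y)$. The log-likelihood ratio is a sum over blocks of i.i.d.\ terms $\log L_M-\log L_{\sqrt qI}$. By Lemma \ref{lem:block}, their mean tends to
\[
\psi(M^\top M)-\psi(qI)=\tfrac12\delta(1-q)J(q)+O(\delta^2).
\]
Each of the two logarithms satisfies $\E e^{|\log L|}\le\E_0L^2+1\le C$. For small $\delta$, Bernstein's inequality therefore bounds the sum by $\delta(1-q)\gamma'd/2$, except with probability $e^{-cd}$.

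Under the second law, $\|V^\top\xi\|^2$ is $\chi^2_T$. Changing measure,
\[
\Pr\big[\|V^\top\xi\|^2\ge\delta(1-q)\gamma''d\big]\le e^{-cd}+e^{\delta(1-q)(\gamma'-\gamma''+o(1))d/2}.
\]
Finally, $\sqrt\delta\|V^\top Ea\|\le\|V^\top\xi\|+\|V^\top G\|$, and $\|V^\top G\|^2$ is $\chi_T^2$.
\end{proof}

\paragraph{Step 1: reduction to a query sequence.} Count the columns of $\widehat X$ as $m$ further products $Bu$, and include them in $T$. Append $T$ independent Gaussian rows to $B$, without responses, so that $N=n+T$. We simulate the algorithm by a query sequence on the enlarged matrix. After $t$ steps, $BU_t$ and $B^\top V_t=U_t(BU_t)^\top V_t$ are known.

A product $B^\top v$ is answered by querying the normalized vector $V_t^\perp v$, if it is nonzero. For a product $Bu$ we may assume that $u$ is a unit vector orthogonal to $U_t$. Query an unused appended row. This produces $u_{t+1}$, which is uniform on the sphere orthogonal to $U_t$ and conditionally independent of $X$ and the other rows. Choose an orthogonal $O$ that fixes $U_t$ and maps $u_{t+1}$ to $u$. The map $(B,X)\mapsto(BO^\top,OX)$ preserves $Y$, all previous answers, and the conditional law of $X$ and those other rows. So we may answer with $Bu_{t+1}$ and continue with the rotated instance, keeping track of $O$.

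In the original coordinates this is a query sequence, and the columns of the output lie in the span of $U_T$. The error is therefore at least $\tr\Theta_T$. With $\gamma_1=q/(1-q)$, it remains to prove that $\Gamma_T\preceq\gamma_1I$ whp.

By Lemma \ref{lem:query}(c), the $u_t$ may be drawn in advance as part of the algorithm's random seed. By part (a), $v_t$ is then a function of $Y$, the seed and $(\nu_j,H_j)_{j<t}$, where
\[
\nu_t=\|w_t\|^2=R_t^2+v_t^\top D_{t-1}\Theta_{t-1}D_{t-1}^\top v_t .
\]
Extend these functions to all inputs so that they always give orthonormal vectors.

\paragraph{Step 2: stopping.} Let $t_*$ be the first $t$ with $\Gamma_t\not\preceq\gamma_1I$. Modify \eqref{rec} by setting $p_t=0$ for $t\ge t_*$, keeping the last expression for $\nu_t$. Call the law of the modified process $\mathbb P$. In it $\Gamma_T\preceq\gamma_1I$ always. If $t_*\le T$, then $D_T=D_{t_*-1}$, and Lemma \ref{lem:query}(b) gives, outside an event of vanishing probability,
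\begin{equation}\label{cross}
\|V_T^\top D_T\|^2\ge\|V_{t_*}^\top D_{t_*-1}\|^2\ge(1-o(1))\gamma_1d .
\end{equation}
We show that this has probability $o(1)$. Since $\Phi'(q)<0$, we can fix $q_2>q$ and $\gamma$ with $\alpha J(q_2)<\gamma<\gamma_1$. Put $\gamma_2=q_2/(1-q_2)$.

\paragraph{Step 3: comparison.} Round $p_t$ to $\bar p_t\in n^{-4}\mathbb Z^m$. Compute $\bar\Gamma_t,\bar\Theta_t,\bar\kappa_t,\bar c_t$ from the $\bar p_j$ by \eqref{rec}. These differ from the unbarred quantities by $O(Tn^{-4})$, so $\bar\Gamma_T\preceq\gamma_2I$. Define
\[
\bar D_t=\Big(Z-\sum_{j\le t}H_j\bar c_j^\top\Big)\bar\Theta_t^{-1}.
\]
Because $\Gamma_T$ is bounded, $\E\|D_t\|_F^2$, $\E\|H_t\|^2$ and $\E\nu_t$ are $O(n^2)$. By \eqref{kalman}, $\E\|D_t-\bar D_t\|_F^2=O(n^{-2})$.

Define a second law $\mathbb Q$ for the variables $Z$, $Y$, the seed and $(\bar p_t,\nu_t,H_t)_{t\le T}$. The first three have the same law as under $\mathbb P$. At step $t$, draw independently:
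\begin{itemize}
\item $\bar p_t$, uniformly among the grid points that keep $\bar\Gamma_t\preceq\gamma_2I$;
\item $\nu_t$, with density $(1+\nu)^{-2}$ on $(0,\infty)$;
\item a standard Gaussian vector $\bar G_t$, and set $H_t=\bar D_{t-1}\bar c_t+\bar G_t/\bar\kappa_t$.
\end{itemize}

We bound $\KL(\mathbb P\|\mathbb Q)$ on these variables by the chain rule. By convexity, we may condition under $\mathbb P$ on the entire past, including the unrounded $p_j$. Then $\nu_t$ is a shifted chi-square variable, with density at most $1$, and $\bar p_t$ has at most $(Cn^4)^m$ possible values. So the pair $(\bar p_t,\nu_t)$ costs at most $m\log(Cn^4)+2\E\log(1+\nu_t)=O(\log n)$. Given $R_t$ as well, the two laws of $H_t$ are $N(D_{t-1}c_t,\kappa_t^{-2}I)$ and $N(\bar D_{t-1}\bar c_t,\bar\kappa_t^{-2}I)$. Their expected divergence is $O(1)$ by the estimates above. Hence
\begin{equation}\label{kl}
\KL(\mathbb P\|\mathbb Q)\le CT\log n .
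\end{equation}

\paragraph{Step 4: the bound under $\mathbb Q$.} Under $\mathbb Q$, the $\bar p_t$ and $\nu_t$ are independent of $Z$, $Y$, the seed and the $\bar G_t$, so we condition on them. Then $\bar D_T=Z-\sum_t\bar G_t\bar p_t^\top$, and the $H_t$ are linear functions of the observations $O_t=Z\bar p_t+\bar G_t$.

Add one more observation $O'=ZS+G'$, where $S=(\gamma_2I-\bar\Gamma_T)^{1/2}$ and $G'$ is fresh. A sufficient statistic for $Z$ is
\[
\Omega=\frac{\sum_tO_t\bar p_t^\top+O'S}{\sqrt{\gamma_2(1+\gamma_2)}} .
\]
Put $E=\sqrt{1-q_2}\,(\bar D_T-G'S)$. A covariance computation shows that $\Omega$ and $E$ are independent standard Gaussian matrices and that $Z=\sqrt{q_2}\,\Omega+\sqrt{1-q_2}\,E$. By sufficiency, $V_T$ is a function of $(\Omega,Y)$ and independent randomness. Also $\|V_T^\top G'\|_F^2$ is $\chi^2_{mT}$. Lemma \ref{lem:tail}, applied at $q_2$ with a constant slightly below $\gamma$, shows that
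\[
\mathcal E=\{\|V_T^\top\bar D_T\|^2\ge\gamma d\}\quad\text{satisfies}\quad\mathbb Q(\mathcal E)\le e^{-cd}.
\]
By data processing and \eqref{kl}, $\mathbb P(\mathcal E)\le(CT\log n+\log2)/(cd)\to0$. Since $\gamma<\gamma_1$ and $\|D_T-\bar D_T\|_F=o_P(1)$, the event \eqref{cross} has probability $o(1)$. \qed

\section{Proof of Theorem \ref{thm:exact}}
\paragraph{Part (b).} If $\alpha<\alpha_*(m)$, then $\Phi'(q)<0$ for some $q<1$. Given $P^*$, another $m$ products yield $B^\top P^{*\top}Y/n=(B^\top B/n)X$. Its distance from $X$ is $o_P(1)$ by (F5), since $n/d\to\infty$. Theorem \ref{thm:lower} therefore forces the success probability to vanish.

\paragraph{Part (a), step 1.} Let $x$ be the first column of $X$. Algorithm 2 sets aside at most $C\sqrt{\delta_0}\,d+O(\log r)$ blocks. For small $\delta_0$, the remaining ratio still exceeds $\alpha_*(m)$, so $\qa=1$. Theorem \ref{thm:alg}, with $q$ close to $1$, gives $\|u-x\|\le\delta_0$ whp.

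\paragraph{Step 2.} Suppose that $\|u-x\|\le\delta\le\delta_0$. We show that the update has error at most $0.9\delta$, except with small probability. This is clear if $u=x$. Otherwise write $x=u\cos\theta+e\sin\theta$, with $e$ a unit vector orthogonal to $u$ and $\sin\theta>0$. On the fresh group of $s'$ blocks, $z=Bu$ and $\xi=Be$ are independent standard Gaussian vectors. The unshuffled responses are $y_j^\circ=z_j\cos\theta+\xi_j\sin\theta$.

One block contributes $r^{-1}\sum_{i,j}\chi(z_i,y_j^\circ)\xi_i$ to $\langle g,\xi\rangle$. For the diagonal terms, $y_i^\circ-z_i=\zeta_i\sin\theta$ with $\zeta_i=\xi_i-z_i\tan(\theta/2)$. Since $\sin\theta\le\delta$, their mean is
\[
\mu=\cos^2(\theta/2)\,\E\big[|\zeta_i|\,1\{|\zeta_i|\le\delta/\sin\theta\}\big]\ge c .
\]
An off-diagonal term has second moment at most $\delta$, and has mean zero given the variables of either one of its two rows. So the contribution of a block has mean $\mu$ and variance at most $C(\delta+1/r)$. In the same way, a block contributes at most $C(\delta+1/r)$ to $\E\|g\|^2$.

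Given $(z,\xi)$, the vector $w$ equals $\langle g,\xi\rangle e$ plus $\|g\|$ times a standard Gaussian vector orthogonal to $u$ and $e$. Hence
\[
\E\|w-\mu s'e\|^2\le Cs'd(\delta+1/r).
\]
Since $\delta>c_0/r$ and $s'\ge d\sqrt\delta$, Markov's inequality gives $\big\|w/\|w\|-e\big\|\le1/10$, except with probability $C\sqrt\delta$. As $x-u=\|x-u\|e+O(\delta^2)$, the new error is then at most $\frac34\delta+\frac1{40}\delta+O(\delta^2)\le0.9\delta$.

The failure probabilities sum to at most $C\sqrt{\delta_0}$, which is below $\eta$ for small $\delta_0$. So step 2 ends with $\|u-x\|\le c_0/r$.

\paragraph{Step 3.} Now let $z=Bx$, and let $\operatorname{gap}_i$ be the distance from $z_i$ to the nearest other entry in its block. For a small absolute constant $b$, the following hold whp:
\begin{itemize}
\item $\|B^\top B/n-I\|\le1/10$, by (F5);
\item every set of at most $3bn$ rows of $B$ has operator norm at most $\sqrt n/40$, by (F5) and a union bound;
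\item at most $2bn$ indices have $\operatorname{gap}_i\le b/r$, since each does so with probability at most $b$ and the blocks are independent;
\item all gaps exceed $n^{-3}$, by a union bound.
\end{itemize}
Set $c_0=b^{3/2}/8$. Take any $x'$ with $\|x'-x\|\le c_0/r$, and put $\Delta=B(x'-x)$ and $e=P'^\top y-z$. The optimality of $P'$ gives $\|e-\Delta\|\le\|\Delta\|$, that is, $\|e\|^2\le2\langle e,\Delta\rangle$.

Every nonzero $|e_i|$ is at least $\operatorname{gap}_i$. So outside $S=\{i:|\Delta_i|>\operatorname{gap}_i/4\}$ we have $|e_i\Delta_i|\le e_i^2/4$, and it follows that $\|e\|\le4\|\Delta_S\|$. Since $\|\Delta\|\le2\sqrt n\,c_0/r$, at most $bn$ entries of $\Delta$ exceed $b/(4r)$ in absolute value. Thus $|S|\le3bn$ and
\[
\|e\|\le\sqrt n\,\|x'-x\|/10 .
\]
The error after the gradient step is $(I-B^\top B/n)(x'-x)+B^\top e/n$. After an exact least-squares step it is $B^\dagger e$. In both cases its norm is at most $\|x'-x\|/2$. After $O(\log n)$ iterations $S$ is empty, so $e=0$ and $P'=P^*$.

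Steps 2 and 3 have $O(\log n)$ iterations. Each needs two products and a sort within each block, which gives the stated cost. \qed

\end{document}
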